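\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{{\rm I\!R}}
\newcommand{\DD}{{\rm I\!D}}
\newcommand{\calL}{{\cal L}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calC}{{\cal C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\ga}{\gamma}
\newcommand{\won}{{\mbox{\bf 1}}}
\newcommand{\dett}{{\textstyle{\det_2}}}
\newcommand{\proof}{\noindent{\bf Proof:\ }}
\newcommand{\remark}{\noindent{\bf Remark:\ }}
\newcommand{\qed}{\hspace*{\fill}$\Box$\bigskip}

\begin{document}

\title{Weak Type $(1,1)$ and Exponential Estimates for
Monge-Kantorovitch Transportation on Wiener Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
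\maketitle

\noindent
{\bf Abstract:}
{\small Let $(W,\mu,H)$ be an abstract Wiener space and let $d_p$,
$1\le p\le\infty$, be the Wasserstein distances built on the
Cameron-Martin norm. We show that the transport map of the quadratic
Monge problem satisfies the endpoint estimates of a singular integral,
with absolute constants. Every probability $\nu$ with
$d_1(\mu,\nu)<\infty$ is the image of $\mu$ under a unique map
$T=I_W+\nabla\phi$ with $\phi\in\DD_{1,1}$ $1$-convex, and
$$
\mu\{|T-I_W|_H>\la\}\le \frac{C}{\la}\,d_1(\mu,\nu)\,,\qquad \la>0\,.
$$
At the other end of the scale, $|T-I_W|_H/d_\infty(\mu,\nu)$ has a
universal exponential moment. In between, the $L^p$ norm of $T-I_W$ is
at most $Cp^2(p-1)^{-1}d_p(\mu,\nu)$, and this order is exact as
$p\to1$ and as $p\to\infty$. No density is assumed for $\nu$. The
polar factorization of the absolutely continuous transformations
extends to all integrable shifts, and both factors obey the same
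bounds.}

\section{Introduction}

In 1991 Brenier \cite{BRE} showed that a non-degenerate map of
Euclidean space is the composition of the gradient of a convex
function with a measure preserving map. He also observed that this
polar factorization becomes, to first order at the identity, the
Helmholtz decomposition of a vector field. The Helmholtz projection is
a singular integral. It is of weak type $(1,1)$, it sends bounded
fields to exponentially integrable ones, and its norm on $L^p$ is of
order $p^2/(p-1)$. On the Wiener space its continuity on $L^p$ is a
form of the inequalities of Meyer \cite{Mey}.

Feyel and \"Ust\"unel \cite{F-U} carried the nonlinear theory to an
abstract Wiener space $(W,\mu,H)$. Write $\Sigma(\mu,\nu)$ for the set
of couplings of $\mu$ and $\nu$, and
$$
d_p(\mu,\nu)=\inf\left\{\big\|\,|x-y|_H\big\|_{L^p(\beta)}:\,
\beta\in\Sigma(\mu,\nu)\right\}\,.
$$
When $\nu=L\cdot\mu$ and $d_2(\mu,\nu)<\infty$, they construct a
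$1$-convex function $\phi$ such that $T=I_W+\nabla\phi$ is the unique
solution of the Monge problem, and they deduce a polar factorization.
In the same paper they prove, by an unrelated method, that
$d_1(\mu,\nu)\le E|(I+\calL)^{-1}\nabla L|_H$, where $\calL$ is the
Ornstein-Uhlenbeck operator. This inequality says nothing about $T$. By
construction $\|\nabla\phi\|_2=d_2(\mu,\nu)$, but $T$ has no reason to
be economical for another cost, and the quadratic cost is willing to
break one long displacement into a great many short ones.

We prove that the linear endpoint estimates survive for $T$ itself,
with no smallness or regularity hypothesis. There is an absolute
constant $C$ such that
\begin{align}
\mu\{|\nabla\phi|_H>\la\}&\le C\,d_1(\mu,\nu)/\la\,,\label{i-weak}\\
E\exp\big(|\nabla\phi|_H/C d_\infty(\mu,\nu)\big)&\le2\,,\label{i-exp}\\
\|\nabla\phi\|_p&\le C\,\frac{p^2}{p-1}\,d_p(\mu,\nu)\,,\qquad
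1<p<\infty\,.\label{i-lp}
\end{align}
The hypothesis $d_1(\mu,\nu)<\infty$ alone gives the existence and the
uniqueness of $\phi$. The complete statement is Theorem \ref{main}. In
particular these inequalities hold for the Brenier map of the standard
Gaussian measure of $\R^n$, uniformly in $n$. Our concern is with the
two ends of the scale: (\ref{i-weak}) and (\ref{i-exp}) cannot be
recovered from $L^p$ bounds with unspecified constants, and we shall
see that the strong inequality is false for $p=1$ and $p=\infty$.

The closest earlier results are of two kinds. Bogachev and Kolesnikov
\cite{B-K} bound moments of the displacement, independently of the
dimension, by integrals of $L|\log L|^p$. Such bounds extend the
inequality of Talagrand; they need a density and do not see its
oscillations. In fixed dimension, Bouchitt\'e, Jimenez and Rajesh
\cite{BJR} bound the largest displacement by a fractional power of the
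cost. Goldman, Huesmann and Otto \cite{GHO} develop a large scale
regularity theory near the Lebesgue measure, in which the displacement
is compared with harmonic gradients after a local translation has been
removed; see \cite{GKT} for other power costs. The idea of removing a
translation is important here too, but their constants depend on the
dimension and their estimates rest on a local energy being small.

Let us explain the difficulty. If the Monge-Amp\`ere equation is
linearized at the identity, the error made on the set where
$|\nabla\phi|_H$ is of order $2^j$ acts as a new source, whose $L^1$
norm may be comparable to $d_1(\mu,\nu)$ for every $j$. These errors
cannot be summed, and the nonlinear problem offers neither
interpolation nor duality. Our method is to remove first the region
where the equation is really nonlinear, by means of an obstacle
problem, and to linearize what remains around a variable translation.

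Section \ref{prelim} fixes the notation. Section \ref{linear} contains
the obstacle problem and the linear weak type inequalities. The
argument there is the one by which Ouyang, Spector and Stockdale
\cite{OSS} obtained a dimension-free weak type bound for the Euclidean
Riesz transform, combined with an $L^1$ estimate in the manner of
Brezis and Strauss \cite{B-S}; we claim no novelty for it. In Section
\ref{rotations} we show that a measure preserving shift is divergence
free up to an error which is quadratic in its {\it oscillation}, rather
than in its size.

Section \ref{jacobian} studies the Gaussian Jacobian of $I+\nabla f$
when $\calL f$ is small in $L^\infty$. It uses the contact sets of
Alexandroff, Bakelman and Pucci (cf. \cite{C-C}). Section
\ref{decomposition} is the heart of the paper. There we write
$\phi=f+u$ with $|\calL f|\le\eps$, and we prove that $\nabla u$ obeys
a strong estimate, even in $L^1$. Section \ref{finite} derives the
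inequalities in finite dimension, and Section \ref{construction}
constructs the map on the Wiener space. Section \ref{polar} gives the
polar factorization and shows that the results are sharp.

\section{Preliminaries and notations}
\label{prelim}

Let $W$ be a separable Fr\'echet space, $\mu$ a centred Gaussian
measure of full support, and $H$ its Cameron-Martin space. We put
$|x|_H=\infty$ for $x\notin H$. Fix an orthonormal basis $(e_i)$ of $H$
which is contained in $W^\star$ and separates the points of $W$. Let
$\pi_n$ be the continuous projection onto the span $H_n$ of
$e_1,\ldots,e_n$, and let $V_n=\sigma(\pi_n)$. As usual (cf.
\cite{ASU}), $\nabla$ is the Sobolev derivative, $\delta$ its adjoint,
$\calL=\delta\nabla$ and $P_t=e^{-t\calL}$. The space $\DD_{p,k}$ has
$k$ derivatives in $L^p$.

A function $\phi$ is $1$-convex if $h\to\phi(x+h)+\frac12|h|_H^2$ is
convex from $H$ to $L^0(\mu)$. This property passes to convex
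combinations, to limits in probability and to $E[\,\cdot\,|V_n]$
\cite{F-U1}. Let $\phi\in\DD_{1,1}$ be $1$-convex and
$T=I_W+\nabla\phi$. Apply the subgradient inequality to $E[\phi|V_n]$
and use martingale convergence. This gives a Borel set $\Omega$ of full
measure such that
\begin{equation}
\label{subgrad}
\phi(x')+\tfrac12|x'-T(x)|_H^2\ge\phi(x)+\tfrac12|x-T(x)|_H^2
\qquad(x,x'\in\Omega,\ x'-x\in H)\,.
\end{equation}
We shall use the following part of Theorem 6.1 of \cite{F-U}. If
$\nu_1\ll\mu$ and $d_2(\nu_1,\nu_2)<\infty$, the optimal coupling for
$|x-y|_H^2$ is unique and is given by a map. This map is almost surely
invertible when $\nu_2\ll\mu$.

{\it From here to the end of Section \ref{finite}, $W=H=\R^n$.} The
letters $C,c$ denote positive absolute constants, and $\|\cdot\|$ is
the Hilbert-Schmidt norm. Put $\kappa_t=(e^{2t}-1)^{-1/2}\le(2t)^{-1/2}$.
We have $\nabla P_t=e^{-t}P_t\nabla$, $P_t\delta=e^{-t}\delta P_t$ and
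$\|\nabla^2g\|_2\le\|\calL g\|_2$. Differentiation of the Mehler
formula gives, for scalar $g$ and for scalar or vector valued $v$,
\begin{equation}
\label{mehler}
\|\nabla^kP_tg\|\le\sqrt{k!}\,\kappa_t^k\,(P_tg^2)^{1/2}\,,\qquad
\|\nabla P_tv\|\le C\kappa_t\,(P_t|v|^{7/6})^{6/7}\,.
\end{equation}
The first bound is the Bessel inequality for Hermite polynomials. The
second is the H\"older inequality, since $E|AG|^7\le C\|A\|^7$ for a
matrix $A$ and a standard Gaussian vector $G$. By duality,
$\|P_t\delta v\|_q\le\kappa_t\|v\|_q$ for $q=1,2$. We shall also need
\begin{equation}
\label{L1-bounds}
\|g-P_tg\|_1\le\sqrt{2t}\,\|\nabla g\|_1\,,\qquad
\|\calL^{-1/2}(I-P_t)g\|_1\le C\sqrt t\,\|g\|_1\,.
\end{equation}
The first follows by integrating the last bound in time. The second
follows from the formula
$\calL^{-1/2}(I-P_t)=\pi^{-1/2}\int_0^\infty
(s^{-1/2}-\won_{s>t}(s-t)^{-1/2})P_s\,ds$, valid on centred functions
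(\cite{ABT}, Proposition 2.1).

Two maximal inequalities will be used. By the theorem of Stein
\cite{St}, the function $Mv=\sup_t(P_t|v|^{7/6})^{6/7}$ satisfies
$\|Mv\|_p\le C\|v\|_p$ for all $p\ge4/3$. The theorem of Hopf, Dunford
and Schwartz (\cite{D-S}, VIII.7) concerns a strongly continuous
semigroup $(Q_\tau)$ of positive contractions of $L^1(m)$ which also
contracts $L^\infty$. It says that, for $g\ge0$,
$$
m\Big\{\sup_{s>0}\frac1s\int_0^sQ_\tau g\,d\tau>y\Big\}\le
\frac Cy\int g\,dm\,.
$$

\section{Some linear inequalities}
\label{linear}

\begin{lemma}
\label{obstacle}
Let $A$ be one of the operators $\calL$, $\calL^{1/2}$, $I+\calL$,
acting on scalar or vector valued functions. Let $v\in L^2(\mu)$ be
orthogonal to the kernel of $A$, and let $\la>0$. There exists $u$ in
the domain of $A$ such that $v_0=v-Au$ satisfies
$$
|v_0|\le\la\,,\qquad v_0=\la u/|u|\ \mbox{ on }\{u\ne0\}\,,\qquad
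\|v_0\|_1\le\|v\|_1\,.
$$
\end{lemma}
\proof
For $0<\eta\le1$ let $j_\eta(y)=\sqrt{|y|^2+\eta^2}-\eta$. The convex
functional
$$
\tfrac12\|A^{1/2}u\|_2^2-E(v,u)+\la E\,j_\eta(u)
$$
is coercive on the domain of $A^{1/2}$, uniformly in $\eta$: we have the
spectral gap, and the last term controls the mean. A minimizer
$u_\eta$ satisfies $Au_\eta+\la\nabla j_\eta(u_\eta)=v$.

The semigroup $e^{-tA}$ is symmetric and sub-Markovian, so
$Ej_{\eta'}(e^{-tA}u_\eta)\le Ej_{\eta'}(u_\eta)$ for every $\eta'>0$.
Hence $E(Au_\eta,\nabla j_{\eta'}(u_\eta))\ge0$. Multiply the equation
by $\nabla j_{\eta'}(u_\eta)$ and let $\eta'\to0$. We get
$\la\|\nabla j_\eta(u_\eta)\|_1\le\|v\|_1$.

The domain of $A^{1/2}$ is compactly embedded in $L^2$. Along a sequence
$\eta\to0$, therefore, $u_\eta\to u$ in $L^2$ and almost surely, and
$\la\nabla j_\eta(u_\eta)$ converges weakly in $L^2$ to some $v_0$. As
$A$ is closed, these limits have the required properties.
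\qed

Let $\Pi=\nabla\calL^{-1}\delta$ be the orthogonal projection of
$L^2(\mu,\R^n)$ onto the gradients.

\begin{corollary}
\label{lin-weak}
For $F\in\DD_{2,1}$, $v\in L^2(\mu,\R^n)$ and $\la>0$,
$$
\la\,\mu\{|\nabla F|>\la\}\le2\|\calL^{1/2}F\|_1\,,\qquad
\la\,\mu\{|\Pi v|>\la\}\le2\|v\|_1\,.
$$
Moreover the norm of $\Pi$ on $L^p$ is at most $Cp$ for $p\ge4/3$.
\end{corollary}
\proof
In Lemma \ref{obstacle} we have $\la\mu\{u\neq0\}\le\|v\|_1$ and
$\|v_0\|_2^2\le\la\|v\|_1$. For the first inequality take
$A=\calL^{1/2}$ and $v=AF$. Then $\nabla u=0$ almost surely on
$\{u=0\}$ and $\|\nabla(F-u)\|_2=\|v_0\|_2$, so the Chebyshev inequality
concludes. For the second take $A=I+\calL$. Since
$\delta A=\calL\delta$, we have $\Pi v=\nabla\delta u+\Pi v_0$, and
$\nabla\delta u=0$ almost surely on $\{u=0\}$.

The Marcinkiewicz theorem now bounds the norm of $\Pi$ by $C/(p-1)$ for
$1<p\le4/3$. Duality and the Riesz-Thorin theorem give the last claim.
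\qed

\section{Couplings of the Gaussian measure with itself}
\label{rotations}

Let $X,X'$ be two standard Gaussian vectors with an arbitrary joint
law. Fix $t>0$, put $\ga=e^{-t}$, and let $Z=\ga X+\sqrt{1-\ga^2}\,G$,
where $G$ is a standard Gaussian vector independent of $(X,X')$. The
density of $(Z,X)$ with respect to $\mu\otimes\mu$ is the Mehler kernel
$k$, given by
$$
\log k(z,x)={\rm const}-
\frac{\ga^2|z|^2+\ga^2|x|^2-2\ga(z,x)}{2(1-\ga^2)}\,.
$$
Put $\xi=\nabla_x\log k(Z,X)=\kappa_tG$ and
$\zeta=\nabla_z\log k(Z,X)$. By symmetry, $\zeta$ is independent of $Z$
and has the law of $\xi$. For a vector field $v$ we have
$E[(\xi,v(X))|Z]=P_t\delta v(Z)$.

Conditioning on $Z=z$ multiplies the law of $(X,X')$ by $k(z,X)$. Since
$Ek(z',X')=1$ for every $z'$, we obtain, for any Borel map $\ell$,
\begin{equation}
\label{mass}
E\left[\left.\frac{k(Z+\ell(Z),X')}{k(Z,X)}\,\right|Z\right]=1\,.
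\end{equation}
The freedom to choose the translation $\ell$ is what makes the next
lemma possible.

\begin{lemma}
\label{galilean}
Let $f\in\DD_{2,2}$ and $a=X+\nabla f(X)-X'$. For $r>0$ define
$a_r(X)=E[a\won_{|a|\le r}|X]$ and
$$
\om(r)=\frac1{r^2}\int_0^{r^2}\|\calL P_sf\|_2^2\,ds\,,\qquad
\alpha(r)=E\min\Big(1,\frac{|a|^2}{r^2}\Big)\,.
$$
Then $g_r=P_{r^2}(\calL f-\delta a_r)$ satisfies
$\|g_r\|_1\le5\,\om(r)+3\,\alpha(r)$.
\end{lemma}
Note that $\om$ and $\alpha$ are non-increasing and that
$\|\calL P_{r^2}f\|_2^2\le\om(r)$.
\medskip

\proof
Take $t=r^2$ and $\ell=\nabla P_tf$, and put
$$
\Gamma=(\xi,\nabla f(X))+(\zeta,\ell(Z))\,,\qquad
Q=|\nabla f(X)-\ell(Z)|^2/t\,.
$$
Then $E[\Gamma|Z]=P_t\calL f(Z)$. Since $P_t\nabla f=e^t\ell$,
$$
t\,EQ\le\|\nabla f\|_2^2-\|\nabla P_tf\|_2^2=2t\,\om(r)\,.
$$
Let $\theta=\ga/(1-\ga^2)$, so that $\kappa_t^2\le\theta\le1/2t$. We have
$\xi_i\zeta_jk=\partial_{x_i}\partial_{z_j}k-\theta\delta_{ij}k$, and two
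integrations by parts give
\begin{align*}
E\Gamma^2&=\kappa_t^2\big(\|\nabla f\|_2^2+\|\ell\|_2^2\big)
-2\theta\,E(\nabla f(X),\ell(Z))+2\|\calL P_tf\|_2^2\\
&\le\theta\,t\,EQ+2\om(r)\le3\om(r)\,.
\end{align*}

The function $\log k$ is quadratic. Using $\ga^2\le\ga$ and
$e^y\ge1+y$, we get for any vectors $h,l$
$$
\frac{k(Z+l,X+h)}{k(Z,X)}\ge1+(\xi,h)+(\zeta,l)-\frac{|h-l|^2}{4t}\,.
$$
In (\ref{mass}), keep only the event $A=\{|a|\le r\}$, and apply this
with $h=\nabla f(X)-a$ and $l=\ell(Z)$. We find
$$
1\ge E\left[\left.\won_A\Big(1+\Gamma-(\xi,a)-\frac Q2-
\frac{|a|^2}{2t}\Big)\right|Z\right]\,.
$$
Now $g_r(Z)=E[\Gamma-(\xi,a)\won_A|Z]$ and
$2\Gamma\won_{A^c}\le\Gamma^2+\won_{A^c}$. Consequently
$$
2g_r(Z)\le E\left[\left.\Gamma^2+Q+3\won_{A^c}+|a|^2\won_A/t\,
\right|Z\right]\,.
$$
This bound is one-sided, but $Eg_r=0$, so that $\|g_r\|_1=2Eg_r^+$.
\qed

For large exponents the choice $\ell=0$ is enough.

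\begin{lemma}
\label{taylor}
Let $D=X'-X$, $\bar D(X)=E[D|X]$, $s\ge1$ and $y=\sqrt s\,\kappa_t|D|$.
Then
$$
\|P_t\delta\bar D\|_s\le C\,\|\min(y,y^2)\|_s\,.
$$
\end{lemma}
\proof
We have $k(Z,X')/k(Z,X)=e^Y$ with $Y=(\xi,D)-\frac12\kappa_t^2|D|^2$.
By (\ref{mass}),
$$
P_t\delta\bar D(Z)=-E\left[\left.e^Y-1-(\xi,D)\right|Z\right]\,.
$$
Given $(X,X')$, the variable $(\xi,D)$ is centred Gaussian with
variance $y^2/s$. On $\{y\le1\}$, the conditional $L^{4s}$ norm of $Y$
is at most $Cy$ and the conditional $L^{2s}$ norm of $e^{|Y|}$ is at
most $C$. As $|e^Y-1-Y|\le Y^2e^{|Y|}$, this event contributes at most
$C\|y^2\won_{y\le1}\|_s$.

On $A=\{y>1\}$ the terms $1+(\xi,D)$ contribute at most
$C\|y\won_A\|_s$. Finally $E[e^Y\won_A|Z]=P_t\varpi(Z)$, where
$\varpi(X')=E[\won_A|X']$, and $\|P_t\varpi\|_s\le\|\won_A\|_s$.
\qed

\section{The Gaussian Jacobian when $\calL f$ is small}
\label{jacobian}

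In this section $f\in\DD_{2,2}$ and $|\calL f|\le\eps$, where
$0<\eps\le\eps_0$ and $\eps_0$ is a small absolute constant. Put
$K_r=\nabla^2P_{r^2}f$. We integrate (\ref{mehler}) in time, using
$\frac d{dt}P_tf=-P_t\calL f$. This shows that $f$ has a $C^1$ version,
and that everywhere
\begin{gather}
|\nabla f|\le2\eps\,,\qquad|f-P_{r^2}f|\le\eps r^2\,,\qquad
|\nabla f-\nabla P_{r^2}f|\le2\eps r\,,\label{zyg1}\\
\|K_r-K_s\|\le2\eps|\log(r/s)|\,,\qquad\|\nabla K_r\|\le2\eps/r\,.
\label{zyg2}
\end{gather}
Also $\|K_r\|\le\eps$ for $r\ge1$. The Hessian of $f$ need not be
bounded, so we introduce the scale above which it is small:
$$
\rho(x)=\sup\{r>0:\,\|K_r(x)\|>\eps^{2/3}\}\in[0,1]\,,
$$
with $\sup\emptyset=0$. By (\ref{zyg1}), (\ref{zyg2}) and the Taylor
formula for $P_{r^2}f$,
\begin{equation}
\label{expansion}
|f(x+h)-f(x)-(\nabla f(x),h)|\le\big(5\eps+\tfrac12\|K_r(x)\|\big)r^2
\qquad(|h|\le r)\,.
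\end{equation}
The choice $r=\max(|h|,\rho(x))$ gives, for all $x$ and $h$,
\begin{equation}
\label{parabola}
|f(x+h)-f(x)-(\nabla f(x),h)|\le\tfrac14\big(|h|^2+\rho(x)^2\big)\,.
\end{equation}
Put $m_\eps=\exp(\eps^{-1/3}/4)$. If $\rho(x)>0$, then
$\|K_{\rho(x)}(x)\|=\eps^{2/3}$, and (\ref{zyg2}) implies
\begin{equation}
\label{slow}
\|K_r(x)\|>\eps\qquad\mbox{for }\rho(x)\le r\le m_\eps\,\rho(x)\,.
\end{equation}
The point of (\ref{slow}) is that $m_\eps$ grows faster than every
power of $1/\eps$.

Let $S(y)$ be a Borel choice of a point at which
$x\to f(x)+\frac12|x-y|^2$ attains its minimum.

\begin{lemma}
\label{jac-lemma}
The measure $S\mu$ has a density $\La$ with respect to $\mu$. The
function $J=|\La-1+\calL f|$ is bounded by $2$. For every $r>0$ and
every bounded, non-negative $\chi\in\DD_{2,1}$,
\begin{equation}
\label{jac-ineq}
E\big[\chi\,J\,\won_{\rho\le r}\big]\le C\eps^{4/3}E\chi+Cr\,E|\nabla\chi|\,.
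\end{equation}
\end{lemma}
\proof
Let $T_f=I+\nabla f$, so that $T_f\circ S=I$. The Laplacian of $f$ is
locally bounded, hence $T_f\in W^{1,q}_{\rm loc}$ for every
$q<\infty$, and the area formula applies to it \cite{M-M}. Thus
$\mu(T_f(B))\le E[\won_B|\La_f|]$ for Borel sets $B$, with equality if
$T_f$ is injective on $B$, where
$$
\La_f=\dett(I+\nabla^2f)\exp\big(-\calL f-\tfrac12|\nabla f|^2\big)
$$
and $\dett(I+A)=\det(I+A)e^{-{\rm trace}\,A}$.

Let $\calC$ be the closed set of those $x$ which minimize
$f+\frac12|\cdot-T_f(x)|^2$. Almost everywhere on $\calC$ we have
$I+\nabla^2f\ge0$, so the modified determinant lies in $[0,1]$. Since
$S^{-1}(B)\subset T_f(B\cap\calC)$, the density exists and
$$
0\le\La\le e^{-\calL f}\le1-\calL f+\eps^2\,.
$$
In particular $J\le2$.

Let $\calG=\{\sup_s\|K_s\|\le\frac12\}$. By (\ref{expansion}), a point
$x\in\calG$ is the only minimizer for $y=T_f(x)$. Hence $S\circ T_f=I$
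on $\calG$, and $\La=\La_f$ almost surely there. As
$\|\nabla^2f\|\le\frac12$ almost surely on $\calG$, we have there
$\dett(I+\nabla^2f)\ge\exp(-\|\nabla^2f\|^2)$. Therefore
\begin{equation}
\label{on-G}
J\le2\eps^2+\|\nabla^2f\|^2\quad\mbox{ on }\calG\,.
\end{equation}

Put $t=r^2$, $w=f-P_tf$ and $\tilde\chi=(I+t\calL)^{-1}\chi$. Then
$|\calL w|\le2\eps$ and $|\nabla w|\le2\eps r$. The weight
$\tilde\chi\ge0$ has the same mean as $\chi$, and
$$
\|\nabla\tilde\chi\|_1\le\|\nabla\chi\|_1\,,\quad
\|\tilde\chi-\chi\|_1\le Cr\|\nabla\chi\|_1\,,\quad
-\calL\tilde\chi\le\tilde\chi/t\,,\quad
P_\tau\tilde\chi\le e^{\tau/t}\tilde\chi\,.
$$
We integrate against $\tilde\chi$ the Bochner identity
$$
\|\nabla^2w\|^2+|\nabla w|^2=(\nabla w,\nabla\calL w)-
\tfrac12\calL|\nabla w|^2\,,
$$
first for $P_sw$, and then let $s\to0$. This gives
\begin{align}
E\big[\tilde\chi\|\nabla^2w\|^2\big]&\le
E\big[\tilde\chi(\calL w)^2-\calL w\,(\nabla w,\nabla\tilde\chi)
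-\tfrac12|\nabla w|^2\calL\tilde\chi\big]\nonumber\\
&\le6\eps^2E\chi+4\eps^2r\,E|\nabla\chi|\,.\label{bochner}
\end{align}

On $\{\rho\le r\}$ we have $\|K_s\|\le\eps^{2/3}$ for all $s\ge r$.
Since $\nabla^2f=\nabla^2w+K_r$, (\ref{on-G}) gives
$J\le C\eps^{4/3}+2\|\nabla^2w\|^2$ on $\{\rho\le r\}\cap\calG$.

At a point of $\{\rho\le r\}\setminus\calG$ there is $s<r$ with
$\|K_s\|>\frac12$. For $s^2/2\le\tau\le s^2$ we then have, by
(\ref{zyg2}),
$$
P_\tau\|\nabla^2w\|^2\ge\|\nabla^2P_\tau w\|^2=
\|K_{\sqrt\tau}-K_{\sqrt{\tau+t}}\|^2\ge1/16\,.
$$
So the mean of $e^{-\tau/t}P_\tau\|\nabla^2w\|^2$ over
$\tau\in[0,s^2]$ is at least $1/(32e)$ at this point. The semigroup
$e^{-\tau/t}P_\tau$ contracts $L^1(\tilde\chi\cdot\mu)$ and $L^\infty$.
By the theorem of Hopf, Dunford and Schwartz, the set
$\{\rho\le r\}\setminus\calG$ has $\tilde\chi\cdot\mu$-measure at most
$CE[\tilde\chi\|\nabla^2w\|^2]$.

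With (\ref{bochner}), these two bounds prove (\ref{jac-ineq}) with
$\tilde\chi$ in place of $\chi$ on the left. Replacing $\tilde\chi$ by
$\chi$ costs at most $2\|\tilde\chi-\chi\|_1$.
\qed

\section{Decomposition of the transport potential}
\label{decomposition}

Let $\phi$ be a $1$-convex function on $\R^n$ with Lipschitz gradient,
and let $X,X'$ be as in Section \ref{rotations}. Fix $\eps\le\eps_0$ and
apply Lemma \ref{obstacle} with $A=\calL$, $v=\calL\phi$ and
$\la=\eps$. We obtain
\begin{equation}
\label{decomp}
\phi=f+u\,,\qquad|\calL f|\le\eps\,,\qquad
\calL f=\eps\,{\rm sign}(u)\ \mbox{ on }\{u\ne0\}\,.
\end{equation}
The results of Section \ref{jacobian} apply to $f$. The function $u$ is
$C^1$, and $u$ and $\nabla u$ have polynomial growth. Put
$$
b=X+\nabla\phi(X)-X'\,,\qquad a=X+\nabla f(X)-X'=b-\nabla u(X)\,.
$$

\begin{theorem}
\label{comparison}
Let $p\ge1$ and let $\Psi$ be a convex, increasing $C^1$ function on
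$\R_+$ with $\Psi(0)=0$ and $r\Psi'(r)\le p\Psi(r)$. Then
$$
\eps\,E\Psi(|a|/30)\le C\,E\Psi\big(C\sqrt{p/\eps}\,|b|\big)
+C\,E\Psi\big(Cp\,\rho/\eps\big)\,.
$$
\end{theorem}
\proof
We compare the values of $u$ at $X$ and at $\tilde X=S(X')$, whose law
is $\La\cdot\mu$. Write $\rho=\rho(X)$, $B=|b|+\rho$ and
$U=|u(X)|^{1/2}$.

Let $F(x)=f(x)+\frac12|x-X'|^2$. This function is minimal at
$\tilde X$, and $\nabla F(X)=a$. By (\ref{parabola}),
$$
\tfrac14|h|^2-\tfrac14\rho^2\le F(X+h)-F(X)-(a,h)\le
\tfrac34|h|^2+\tfrac14\rho^2\,.
$$
The choice $h=-2a/3$ gives $F(X)-F(\tilde X)\ge|a|^2/3-\rho^2/4$. The
choice $h=\tilde X-X$ gives $|\tilde X-X|\le4|a|+\rho$. The function
$u+F$ is convex and its gradient at $X$ is $b$. Hence
\begin{equation}
\label{increment}
u(\tilde X)-u(X)\ge F(X)-F(\tilde X)-|b|\,|\tilde X-X|
\ge\tfrac16|a|^2-25B^2\,.
\end{equation}

Consider the increasing function
$\theta(y)={\rm sign}(y)\Psi(\sqrt{|y|})$, and let
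$\Theta=\theta(u(\tilde X))-\theta(u(X))$. We claim that
\begin{equation}
\label{Theta}
\Theta\ge\frac\eps8\Psi(|a|/30)-\frac\eps4\Psi(U)
-3\Psi\big(21\sqrt{p/\eps}\,B\big)\,.
\end{equation}
If $|a|>30\max(U,B)$, then $u(\tilde X)\ge|a|^2/9$ by
(\ref{increment}). Thus
$\Theta\ge\Psi(|a|/3)-\Psi(|a|/30)\ge\Psi(|a|/30)$, which is more than
we need.

Otherwise $\Psi(|a|/30)\le\Psi(U)+\Psi(B)$, and we use only
$u(\tilde X)\ge u(X)-25B^2$. When $25B^2\le\eps U^2/(16p)$ we get
$\Theta\ge-\frac\eps8\Psi(U)$, because $\Psi(r)/r^p$ is non-increasing.
In the remaining case $U^2+25B^2\le425pB^2/\eps$, so
$\Theta\ge-2\Psi(21\sqrt{p/\eps}\,B)$. This proves (\ref{Theta}).

On the other hand, the sign condition in (\ref{decomp}) gives
\begin{equation}
\label{mean}
E\Theta=E[\theta(u)(\La-1)]\le-\eps\,E\Psi(U)+E[\Psi(U)J]\,.
\end{equation}
To estimate the last term, write $\Psi(U)=\sum_{j}\chi_j$, the sum being
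over all integers, with
$$
\chi_j=\Psi(\min(U,2^{j+1}))-\Psi(\min(U,2^j))\,.
$$
Each $\chi_j$ is a bounded Lipschitz function of $u$. We apply Lemma
\ref{jac-lemma} to it with $r=\eta2^j$, where $\eta>0$ is to be chosen.
We have
$$
\sum_j2^j|\nabla\chi_j|\le p\,|\nabla u|\,\frac{\Psi(U)}U\won_{U>0}\,,
\qquad\sum_j\chi_j\won_{\rho>\eta2^j}\le\Psi(2\rho/\eta)\,.
$$
By convexity, $y\Psi(U)/U\le30(\Psi(U)+\Psi(y/30))$ for $y\ge0$.
Moreover $|\nabla u|\le|a|+|b|$. Consequently
\begin{align*}
E[\Psi(U)J]\le{}&C\eps^{4/3}E\Psi(U)+2E\Psi(2\rho/\eta)\\
&+C\eta p\,E\big[\Psi(U)+\Psi(|a|/30)+\Psi(|b|)\big]\,.
\end{align*}
Choose $\eta$ so that $C\eta p=\eps/16$, and $\eps_0$ so that
$C\eps_0^{1/3}\le1/2$. Combine this with (\ref{Theta}) and
(\ref{mean}). All the expectations are finite, the terms in $\Psi(U)$
are absorbed by $-\eps E\Psi(U)$, and we are left with
$$
\frac\eps{16}E\Psi(|a|/30)\le3E\Psi\big(21\sqrt{p/\eps}\,B\big)
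+E\Psi(|b|)+2E\Psi(2\rho/\eta)\,.
$$
Since $B\le2\max(|b|,\rho)$, the theorem follows.
\qed

\section{The estimates in finite dimension}
\label{finite}

For $\la>0$ let $\Psi_\la(r)=\int_0^r\min(1,s/\la)^{1/2}ds$. This
function satisfies the hypothesis of Theorem \ref{comparison} with
$p=3/2$, and
\begin{equation}
\label{Psi}
\tfrac23\min\big(r,r^{3/2}\la^{-1/2}\big)\le\Psi_\la(r)\le
\min\big(r,r^{3/2}\la^{-1/2}\big)\,.
\end{equation}

\begin{theorem}
\label{finite-thm}
Let $\phi$ be a finite $1$-convex function on $\R^n$, let $X,X'$ be
standard Gaussian vectors, and let $b=X+\nabla\phi(X)-X'$. Then, for
$\la>0$ and $1<p<\infty$,
\begin{gather}
\la\,\mu\{|\nabla\phi|>\la\}+E\Psi_\la\big((|\nabla\phi|-1)^+\big)
\le C\,E\Psi_\la(|b|)\,,\label{f-weak}\\
\|\nabla\phi\|_p\le C\,\frac{p^2}{p-1}\,\|b\|_p\,.\label{f-lp}
\end{gather}
\end{theorem}

We may suppose that the right hand sides are finite and that
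$\nabla\phi$ is Lipschitz. Indeed, let $\Phi=\phi+\frac12|\cdot|^2$. Its
Moreau envelopes $\Phi_k$ are convex with Lipschitz gradients,
$|\nabla\Phi_k|\le|\nabla\Phi|$, and $\nabla\Phi_k\to\nabla\Phi$ almost
everywhere. One passes to the limit by dominated convergence on the
right and by the Fatou lemma on the left. We can therefore use the
decomposition (\ref{decomp}).

\subsection{The weak type inequality}

Write $\Psi=\Psi_\la$, and let $\om,\alpha,a_r,g_r$ be as in Lemma
\ref{galilean}. We first show that, if $\eps$ is small enough,
\begin{equation}
\label{energy}
{\cal W}:=\int_0^\infty\om(r)\Psi'(r)\,dr\le C\,E\Psi(|a|)\,.
\end{equation}
The integral is finite, because $\om(r)\le\eps^2\min(1,r^{-2})$. Since
$\Psi'(r)/\sqrt r$ is non-increasing, we have
$\int_s^\infty\Psi'(r)r^{-2}dr\le2\Psi'(s)/s$. The Fubini theorem then
gives
\begin{equation}
\label{hardy}
{\cal W}\le4\int_0^\infty\|\calL P_{r^2}f\|_2^2\,\Psi'(r)\,dr\,,\qquad
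\int_0^\infty\alpha(r)\Psi'(r)\,dr\le4E\Psi(|a|)\,.
\end{equation}
The function $\calL P_{r^2}f=g_r+P_{r^2}\delta a_r$ is bounded by
$\eps$, and $\|P_{r^2}\delta a_r\|_2^2\le\alpha(r)$. Multiplying this
identity by $\calL P_{r^2}f$, we get
$$
\|\calL P_{r^2}f\|_2^2\le2\eps\|g_r\|_1+\alpha(r)\le
10\eps\,\om(r)+C\alpha(r)\,.
$$
Thus ${\cal W}\le40\eps{\cal W}+CE\Psi(|a|)$, which proves
(\ref{energy}) for $\eps\le1/80$.

We may assume $m_\eps\ge2$, so that
$\Psi(m_\eps\rho)\le2\int_\rho^{m_\eps\rho}\Psi'$. By (\ref{slow}) and
$\|K_r\|_2^2\le\om(r)$,
$$
E\Psi(m_\eps\rho)\le2\int_0^\infty\mu\{\|K_r\|>\eps\}\Psi'(r)\,dr
\le2\eps^{-2}{\cal W}\le C\eps^{-2}E\Psi(|a|)\,.
$$
For small $\eps$, convexity gives
$\Psi(C\rho/\eps)\le C(\eps m_\eps)^{-1}\Psi(m_\eps\rho)$. Theorem
\ref{comparison} now reads
$$
E\Psi(|a|)\le C\eps^{-2}E\Psi(|b|)+C\eps^{-4}m_\eps^{-1}E\Psi(|a|)\,.
$$
We fix $\eps$, an absolute constant, so that the last coefficient is at
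most $1/2$. Then
\begin{equation}
\label{strong}
E\Psi(|a|)+E\Psi(|\nabla u|)\le C\,E\Psi(|b|)\,.
\end{equation}
As $|\nabla f|\le1$, this bounds the second term of (\ref{f-weak}).

For the first term we rebuild $f$ from the functions $g_r$. Let
$r_j=2^j\la$ and $t_j=r_j^2$ for $j\ge0$. We have
$$
(P_{t_j}-P_{t_{j+1}})f=\calL^{-1}(I-P_{3t_j})g_{r_j}+
\calL^{-1}(P_{t_j}-P_{t_{j+1}})\delta a_{r_j}\,.
$$
Add these identities, and sum the last terms by parts. All the series
converge, thanks to the spectral gap, and we obtain
$\nabla P_{\la^2}f=\nabla F+\Pi v_0+\Pi v_1$, where
\begin{gather*}
F=\sum_{j\ge0}\calL^{-1}(I-P_{3t_j})g_{r_j}\,,\qquad
v_0=e^{-t_0}P_{t_0}a_{r_0}\,,\\
v_1=\sum_{j\ge1}e^{-t_j}P_{t_j}(a_{r_j}-a_{r_{j-1}})\,.
\end{gather*}
By (\ref{Psi}),
$$
\la^{-1}\|v_0\|_2^2+\|v_1\|_1\le
E\big[\la^{-1}|a|^2\won_{|a|\le\la}+|a|\won_{|a|>\la}\big]
\le CE\Psi(|a|)\,.
$$
By (\ref{L1-bounds}), Lemma \ref{galilean}, (\ref{energy}) and
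(\ref{hardy}),
$$
\|\calL^{1/2}F\|_1\le C\sum_{j\ge0}r_j\big(\om(r_j)+\alpha(r_j)\big)
\le C\int_{\la/2}^\infty(\om+\alpha)\,dr\le CE\Psi(|a|)\,.
$$
Finally, by (\ref{zyg1}),
$$
|\nabla\phi|\le|\nabla u|+\la+|\nabla F|+|\Pi v_0|+|\Pi v_1|\,.
$$
We apply Corollary \ref{lin-weak} to $\nabla F$ and $\Pi v_1$, and the
Chebyshev inequality to $\nabla u$ and $\Pi v_0$. With (\ref{strong}),
this gives $\la\mu\{|\nabla\phi|>5\la\}\le CE\Psi_\la(|b|)$. Since
$\Psi_{\la/5}\le3\Psi_\la$, the inequality (\ref{f-weak}) is proved.

Multiply (\ref{f-weak}) by $p\la^{p-2}$ and integrate in $\la$. For
$1<p\le4/3$ we get $\|\nabla\phi\|_p^p\le C(p-1)^{-1}\|b\|_p^p$, which
implies (\ref{f-lp}) in this range.
\qed

\subsection{Large exponents}

Let $p\ge4/3$. We now take $\eps=\vartheta/p$, where
$\vartheta\le\eps_0$ is an absolute constant to be chosen. By
(\ref{mehler}), $\|K_r\|\le CM(\nabla f)/r$. Hence (\ref{slow}) gives
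$m_\eps\rho\le CM(\nabla f)/\eps$.

Apply Theorem \ref{comparison} with $\Psi(r)=r^p$. Since
$\eps^{-1/p}\le\min(2/\vartheta,1/\eps)$ and $p\le1/\eps$, we find
\begin{equation}
\label{u-lp}
\|\nabla u\|_p\le C\vartheta^{-3/2}p\,\|b\|_p+
C\eps^{-4}m_\eps^{-1}\|\nabla f\|_p\,.
\end{equation}

Let $D=X'-X=\nabla\phi(X)-b$, $\bar b(X)=E[b|X]$ and
$q=\calL^{-1}\delta\bar D$. Then $\nabla f=\Pi\bar b-\nabla u+\nabla q$.
For $\la>0$ and $r=\la/\eps$, it follows from (\ref{zyg1}) that
$$
|\nabla f|\le2\la+M(\Pi\bar b-\nabla u)+|\nabla P_{r^2}q|\,.
$$
With $s=(p+1)/2\ge7/6$, we deduce
\begin{equation}
\label{level}
\mu\{|\nabla f|>4\la\}\le\mu\{M(\Pi\bar b-\nabla u)>\la\}+
\la^{-s}\|\nabla P_{r^2}q\|_s^s\,.
\end{equation}
We have
$\nabla P_{r^2}q=\int_{r^2}^\infty\nabla P_{t/2}(P_{t/2}\delta\bar D)\,dt$.
So (\ref{mehler}) and Lemma \ref{taylor} give
$$
\|\nabla P_{r^2}q\|_s\le C\int_r^\infty N(\tau)\,d\tau\,,\qquad
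N(\tau)=\left\|\min\Big(\frac{\sqrt s\,|D|}\tau,
\frac{s|D|^2}{\tau^2}\Big)\right\|_s\,.
$$
Note that $2s-p=1$, $p-s\ge1/6$ and $s/(p-s)\le7$. By the Hardy
inequality,
\begin{align*}
\int_0^\infty p\la^{p-s-1}\|\nabla P_{\la^2/\eps^2}q\|_s^s\,d\la
&\le C^p\eps^{p-s}\int_0^\infty\tau^{p-1}N(\tau)^s\,d\tau\\
&\le C^p\eps^{(p-1)/2}p^{p/2}\|D\|_p^p\\
&\le\big(C\vartheta^{1/8}\|D\|_p\big)^p\,.
\end{align*}
Integrate (\ref{level}) against $p\la^{p-1}d\la$, and use the maximal
inequality and Corollary \ref{lin-weak}. We obtain
\begin{equation}
\label{f-part}
\|\nabla f\|_p\le Cp\,\|b\|_p+C\|\nabla u\|_p+
C\vartheta^{1/8}\|D\|_p\,.
\end{equation}
Now $\|D\|_p\le\|\nabla f\|_p+\|\nabla u\|_p+\|b\|_p$, and
$\sup_{\eps\le\vartheta}\eps^{-4}m_\eps^{-1}$ tends to zero with
$\vartheta$. For a small absolute $\vartheta$, (\ref{u-lp}) and
(\ref{f-part}) therefore give
$\|\nabla f\|_p+\|\nabla u\|_p\le Cp\|b\|_p$. The proof of Theorem
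\ref{finite-thm} is complete.
\qed

\section{Construction and uniqueness of the transport map}
\label{construction}

We return to a general abstract Wiener space. The quadratic cost may now
be infinite, so the convergence of the costs, on which the construction
of \cite{F-U} relies, is not available. Weak limits of couplings do not
help either, since they may lose cyclic monotonicity for the singular
cost (cf. \cite{FUZ}). We use the following stability property instead.

\begin{lemma}
\label{stability}
Let $(\phi_n)$ be a bounded sequence of $1$-convex functions in
$\DD_{1,1}$, and let $T_n=I_W+\nabla\phi_n$. Suppose that there are
random variables $Y_n$ of law $T_n\mu$ such that $|Y_n-Y_m|_H\to0$ in
probability as $n,m\to\infty$. Then, for every $h\in H$, the sequence
$\nabla_h\phi_n=(\nabla\phi_n,h)_H$ converges in probability.
\end{lemma}
\proof
We use twice an elementary remark. Let $A_i,B_i$ be real random
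variables which are bounded in probability, and suppose that the total
variation distance between their laws tends to zero. If
$(A_i-B_i)^+\to0$ in probability, then $A_i-B_i\to0$ in probability.
This holds because $E[\arctan A_i-\arctan B_i]\to0$.

After enlarging the probability space, we can find $X_n$ of law $\mu$
with $T_n(X_n)=Y_n$. Then $|X_m-X_n|_H$ is bounded in probability as
$n,m\to\infty$. By (\ref{subgrad}),
$$
G_{nm}=\phi_n(X_m)+\tfrac12|X_m-Y_n|_H^2-\phi_n(X_n)
-\tfrac12|X_n-Y_n|_H^2\ge0\,.
$$
With $g=\phi_n-\phi_m$, we have
$$
G_{nm}+G_{mn}=g(X_m)-g(X_n)+(X_m-X_n,Y_m-Y_n)_H\,.
$$
The last term tends to zero in probability, and $g(X_m)$ and $g(X_n)$
have the same law. By the remark, $G_{nm}\to0$ in probability.

Let $|h|_H=1$ and $\tau>0$. The law of $X_m+\tau h$ is equivalent to
$\mu$. So (\ref{subgrad}), applied at $X_m+\tau h$ and at $X_n$, gives
\begin{align*}
\tau\nabla_h\phi_n(X_m+\tau h)+\tau^2/2
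&\ge\phi_n(X_m+\tau h)-\phi_n(X_m)\\
&\ge\tau(Y_n-X_m,h)_H-\tau^2/2-G_{nm}\,.
\end{align*}
For fixed $\tau$, up to a term which tends to zero in probability, we
thus have
$$
\nabla_h\phi_m-\nabla_h\phi_n\le
\nabla_h\phi_n(\cdot+\tau h)-\nabla_h\phi_n+\tau\,.
$$
The right hand side is non-negative by $1$-convexity. By the remark and
the Cameron-Martin theorem, it tends to zero in probability as
$\tau\to0$, uniformly in $n$. Exchanging $n$ and $m$, we see that
$(\nabla_h\phi_n)$ is a Cauchy sequence in probability.
\qed

\begin{theorem}
\label{main}
Let $\nu$ be a probability on $W$ with $d_1(\mu,\nu)<\infty$. There
exists a $1$-convex function $\phi\in\DD_{1,1}$, unique up to a
constant, such that $T=I_W+\nabla\phi$ maps $\mu$ to $\nu$. If
$d_2(\mu,\nu)<\infty$, then $T$ is the solution of the quadratic Monge
problem. Moreover, writing $d_p=d_p(\mu,\nu)$, we have with an absolute
constant $C$:
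\begin{enumerate}
\item[i)] For every $\la>0$,
$$
\mu\{|\nabla\phi|_H>\la\}\le C\,d_1/\la\,.
$$
If $d_1>0$, then $E|\nabla\phi|_H\le C\,d_1\log(2+1/d_1)$.
\item[ii)] For $1<p<\infty$,
$$
d_p\le\|\nabla\phi\|_p\le C\,\frac{p^2}{p-1}\,d_p\,.
$$
\item[iii)] If $0<d_\infty<\infty$, then
$E\exp\big(|\nabla\phi|_H/Cd_\infty\big)\le2$.
\end{enumerate}
\end{theorem}
\proof
Given two solutions, apply Lemma \ref{stability} to the sequence which
alternates between them, with all the $Y_n$ equal. This proves the
uniqueness.

Take any coupling of $\mu$ and $\nu$ with integrable displacement.
Realize it as the law of $(X',X'+b)$, where $b$ is a Borel function of
$X'$ and of an independent uniform variable $\upsilon$. Put
$$
b_n=\pi_nE[b\,|\,\pi_nX',\upsilon]\,,\qquad Y_n=X'+b_n\,.
$$
Then $E|b_n-b|_H\to0$. By the theorem of McCann \cite{Mc}, there is a
finite $1$-convex function $\phi_n$ on $H_n$ such that $I+\nabla\phi_n$
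maps $\pi_n\mu$ to the law of $\pi_nY_n$. We regard $\phi_n$ as a
function on $W$, normalized by $E\phi_n=0$. Since $X'-\pi_nX'$ is
independent of $\pi_nY_n$, the map $T_n=I_W+\nabla\phi_n$ sends $\mu$ to
the law of $Y_n$.

On an enlarged probability space, choose $X$ of law $\pi_n\mu$ such that
$X+\nabla\phi_n(X)=\pi_nX'+b_n$. Apply Theorem \ref{finite-thm} to the
pair $(X,\pi_nX')$. By the Jensen inequality, $\phi_n$ satisfies
(\ref{f-weak}) and (\ref{f-lp}) with the original $b$ on the right.

We have $E\Psi_\la(|b|_H)\to0$ as $\la\to\infty$, and
$\Psi_\la(r)\ge2r/3$ for $r\ge\la$. Hence (\ref{f-weak}) shows that
$(|\nabla\phi_n|_H)$ is uniformly integrable. The sequence
$(\nabla\phi_n)$ is then relatively weakly compact in $L^1(\mu,H)$
(\cite{D-U}, IV.2). By the Mazur lemma and the Poincar\'e inequality in
$L^1$, some convex combinations of $(\phi_k,k\ge n)$ converge in
$\DD_{1,1}$ to a $1$-convex function $\phi$. Lemma \ref{stability} now
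gives $\nabla_h\phi_n\to\nabla_h\phi$ in probability for every $h$. So
$\pi_mT_n\to\pi_mT$ in probability for every $m$, and $T\mu=\nu$.

Along a subsequence, $|\nabla\phi|_H\le\liminf|\nabla\phi_n|_H$ almost
surely. By the Fatou lemma, $\phi$ satisfies (\ref{f-weak}) and
(\ref{f-lp}). By uniqueness, $\phi$ does not depend on the coupling from
which we started, so we may take the infimum over the couplings. This
gives the weak type inequality and the upper bound in ii). The lower
bound is trivial.

Letting $\la\to0$ in (\ref{f-weak}) gives
$E(|\nabla\phi|_H-1)^+\le Cd_1$. Together with
$$
E\min(|\nabla\phi|_H,1)\le\int_0^1\min(1,Cd_1/\la)\,d\la\,,
$$
this completes i). By ii), $\|\nabla\phi\|_k\le Ck\,d_\infty$ for every
integer $k\ge1$, and iii) follows by summing the exponential series.

Finally let $d_2<\infty$. Any coupling can be realized as the law of
$(X',T(X))$ with $X$ and $X'$ of law $\mu$. If its cost is finite, we
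take the expectation of (\ref{subgrad}) and obtain
$E|X'-T(X)|_H^2\ge E|\nabla\phi|_H^2$. Thus $T$ is optimal.
\qed

Conversely, every $1$-convex $\phi\in\DD_{1,1}$ produces a measure at
finite distance $d_1$ from $\mu$. So these functions, taken modulo
constants, parametrize exactly these measures. Theorem 3.2 of
\cite{F-U}, recalled in the introduction, now becomes an estimate for
the Monge-Amp\`ere equation, in which the density enters only through a
norm of order $-1$.

\begin{corollary}
Let $L$ be a probability density such that
$(I+\calL)^{-1}\nabla L\in L^1(\mu,H)$. Then $L\cdot\mu$ has a unique
transport map $I_W+\nabla\phi$ as in Theorem \ref{main}, and
$$
\sup_{\la>0}\ \la\,\mu\{|\nabla\phi|_H>\la\}\le
C\,E\left|(I+\calL)^{-1}\nabla L\right|_H\,.
$$
\end{corollary}

\section{Polar factorization and sharpness of the estimates}
\label{polar}

Following \cite{F-U}, we call a map of $W$ which preserves $\mu$ a
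rotation.

\begin{theorem}
Let $V=I_W+v$ with $v\in L^1(\mu,H)$, and suppose that $V\mu\ll\mu$.
There is a unique factorization $V=T\circ s$ in which $s$ is a rotation
and $T=I_W+\nabla\phi$ with $\phi\in\DD_{1,1}$ $1$-convex. If $w$ is
either $T-I_W$ or $s-I_W$, then
$$
\la\,\mu\{|w|_H>\la\}\le C\|v\|_1\,,\qquad
\|w\|_p\le C\frac{p^2}{p-1}\|v\|_p\quad(1<p<\infty)\,.
$$
\end{theorem}
\proof
Let $T$ be given by Theorem \ref{main} for $\nu=V\mu$. Let $\mu_k$ be
$\mu$ conditioned on $\Omega\cap\{|\phi|+|\nabla\phi|_H\le k\}$. As at
the end of the last proof, (\ref{subgrad}) shows that $T$ is optimal
between $\mu_k$ and $T\mu_k$. The cost is finite and both measures are
absolutely continuous. By Theorem 6.1 of \cite{F-U}, $T$ is injective on
a Borel set $B_k$ of full $\mu_k$-measure. It is therefore injective on
$\liminf_kB_k$, which has full $\mu$-measure.

Thus $T^{-1}$ is defined $\nu$-almost surely, and $s=T^{-1}\circ V$ is
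the only rotation with $V=T\circ s$. The estimates follow from Theorem
\ref{main}, since $d_p(\mu,\nu)\le\|v\|_p$ and
$s-I_W=v-\nabla\phi\circ s$.
\qed

For $1\le p\le\infty$, let $c_p$ be the best constant in the inequality
$\|\nabla\phi\|_p\le c_p\,d_p(\mu,\nu)$.

\begin{proposition}
Suppose that $\dim H\ge2$. Then $c_1=c_\infty=\infty$, and
$$
2c_p+1\ge\max\Big(p-1,\frac1{p-1}\Big)\,,\qquad1<p<\infty\,.
$$
Consequently $c_p$ is comparable to $p^2/(p-1)$ on the whole interval
$(1,\infty)$.
\end{proposition}
\proof
We move only two coordinates, and identify their plane with
$\mathbb C$. Let $F=f+ig$ be smooth with compact support. For small
$\tau>0$ the function $\tau f$ is $1$-convex, so $I+\tau\nabla f$ is the
transport map onto its image measure $\nu_\tau$. The field
$v=e^{|x|^2/2}\,i\nabla g$ satisfies $\delta v=0$, so its flow
$(s_\tau)$ preserves $\mu$. Hence
$$
d_p(\mu,\nu_\tau)\le\|I+\tau\nabla f-s_{-\tau}\|_p
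=\tau\|\nabla f+v\|_p+O(\tau^2)\,,
$$
and $\|\nabla f\|_p\le c_p\|\nabla f+v\|_p$.

Replace $F$ by $F(\cdot/\eta)$ and let $\eta\to0$. For the Lebesgue
norms we get $\|\nabla f\|_p\le2c_p\|\bar\partial F\|_p$. Since
$\nabla f=\bar\partial F+\overline{\partial F}$, it follows that
$$
\|\partial F\|_p\le(2c_p+1)\|\bar\partial F\|_p\,.
$$
For $1<p<\infty$, the best constant here is the norm of the Beurling
transform, which is at least $\max(p-1,1/(p-1))$ by a theorem of Lehto
\cite{Leh}. For $p=1$ and $p=\infty$ no constant will do: it suffices to
cut off and mollify $1/z$ and $z\log|z|$ respectively. The last
assertion follows from Theorem \ref{main} and $c_p\ge1$.
\qed

\remark
The Gaussian nature of the source is used in Sections \ref{rotations}
and \ref{jacobian}, through the explicit form of the Mehler kernel. We
do not know whether (\ref{i-weak}) and (\ref{i-exp}) hold with absolute
constants for every log-concave source.

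\end{document}
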